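# The price of pairwise distances in Wasserstein $K$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability distributions can be clustered by fitting Wasserstein barycenters or by minimizing within-cluster pairwise distances. Zhuang, Chen and Yang (2022) argued for the second approach, and proved exact recovery by its semidefinite program (SDP) relaxation when Gaussian templates on $\mathbb R^p$ are deformed by random maps $I+tX_i$. We determine how far this guarantee extends when the templates are arbitrary. In large samples, the squared separation needed by distance-based $K$-means and its SDP has exact order $t^2\log n+t^4p^3$. Barycenter-based $K$-means needs only $t^2\log n$, which is optimal among all procedures. The extra term comes from curvature and can exceed the optimal rate by a factor of order $p^2/\log p$. For the lower bound, we construct two templates on which the barycenter criterion makes no error, while the distance criterion does asymptotically no better than random guessing.

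## 1 Introduction

Suppose that probability measures $\mu_1,\dots,\mu_n$ on $\mathbb R^p$ fall into unknown groups $G_1^*,\dots,G_K^*$, each consisting of noisy versions of one template. A basic measure of a clustering method is how far apart the templates must be for it to recover the groups exactly. Under the 2-Wasserstein distance $W_2$, the two usual formulations of $K$-means are different methods. This paper finds the separation that each of them needs.

**Background on Wasserstein $K$-means.** The *barycenter-based* method solves
$$\min_{\beta_1,\dots,\beta_K\in\mathcal P_2(\mathbb R^p)}\ \sum_{i=1}^n\min_{k}W_2^2(\mu_i,\beta_k)\tag{1}$$
and assigns each $\mu_i$ to a nearest center. With $A_{ij}=W_2^2(\mu_i,\mu_j)$, the *distance-based* method solves
$$\min_{G_1\sqcup\dots\sqcup G_K=[n]}\ \sum_{k=1}^K\frac1{|G_k|}\sum_{i,j\in G_k}A_{ij}.\tag{2}$$
This objective is $\langle A,Z\rangle$ for the membership matrix $Z=\sum_k|G_k|^{-1}\mathbf 1_{G_k}\mathbf 1_{G_k}^\top$. Its relaxation in the manner of Peng and Wei (2007) is
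$$\min_{Z\in\mathcal C}\langle A,Z\rangle,\qquad \mathcal C=\{Z\succeq0:\ Z_{ij}\ge0,\ Z\mathbf 1=\mathbf 1,\ \operatorname{Tr}Z=K\}.\tag{3}$$

Zhuang, Chen and Yang (2022) gave a configuration in which barycenters misassign a distribution and pairwise distances do not. Their Theorem 8 treats centered Gaussian templates with covariances at most $\mathcal VI$, deformed by random maps $I+tX_i$. It states that (3) recovers the groups when the squared separation is $\gtrsim\mathcal Vt^2p^2\log n$. Its hypotheses include a ceiling on the noise level that implies $t^2\lesssim p^{-3}\log n$. This leaves open whether Gaussianity, the factor $p^2$ and the ceiling are needed, and how (1) performs in the same model.

**Our contributions.** We keep the noise model, allow arbitrary templates, and allow $t$ up to order $p^{-1/2}$. Take $\mathcal V=1$ and $p^4\le n\le e^{cp}$.

1. Barycenter-based $K$-means achieves exact recovery at squared separation of order $t^2\log n$, and no procedure does better (Theorem 2, Proposition 3).
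2. Distance-based $K$-means and its SDP achieve exact recovery at order $t^2\log n+t^4p^3$ (Theorem 6).
3. Our main result is that the term $t^4p^3$ is necessary. At that separation, (2), (3) and every relaxation between them can fail even to correlate with the truth (Theorem 7).

Thus $t^2\asymp p^{-3}\log n$ is exactly where the distance-based method stops being rate-optimal. At $t\asymp p^{-1/2}$ it needs squared separation of order $t^2p^2$, so the factor $p^2$ cannot be removed from a guarantee that covers all templates and all these noise levels.

**Existing work.** For Euclidean mixtures, (1) and (2) coincide. The SDP was analyzed there by Fei and Chen (2018) and Giraud and Verzelen (2018), and its sharp cutoff was found by Chen and Yang (2021). Our proof of Theorem 6 uses the primal decomposition of the first two papers.

Boissard, Le Gouic and Loubes (2015) showed that barycenters estimate a template observed through random deformations. Consistency of Wasserstein $K$-barycenters is studied by del Barrio et al. (2019) and Groisman et al. (2026). The completion of squares behind Theorem 2 is the mechanism of the variance inequality of Chewi et al. (2020).

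It is well known that $W_2$ is not Hilbertian (Peyré and Cuturi, 2019, Section 8.3). Closest to our example, Fatras et al. (2021) showed that energy-type discrepancies built from minibatch Wasserstein distances can be negative. We need such a sign reversal under a prescribed noise law, common to both clusters, and of the largest order that Theorem 6 permits. The construction uses transport on the circle (Delon, Salomon and Sobolevski, 2010) and the soft-covering idea of Wyner (1975). We know of no earlier separation between the recovery rates of (1) and (2).

## 2 Wasserstein $K$-means under random deformations

Write $T\nu$ for the pushforward of $\nu$ by a map $T$. Given templates $\nu_1,\dots,\nu_K\in\mathcal P_2(\mathbb R^p)$ with $K\ge2$, we observe
$$\mu_i=T_i\nu_k\quad(i\in G_k^*),\qquad T_i=I+tX_i.\tag{4}$$
The $X_i$ are independent symmetric matrices with independent $N(0,1)$ entries on and above the diagonal. For centered Gaussian templates, this is the model of Zhuang et al. (2022). Put
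$$V_k=\int xx^\top d\nu_k,\qquad \mathcal V=\max_k\|V_k\|_{\rm op},\qquad \Delta_{kl}=W_2(\nu_k,\nu_l),\qquad\Delta=\min_{k\ne l}\Delta_{kl}.$$
A measure is *isotropic* if it has mean zero and covariance $I$. The upper bounds assume
$$n_k:=|G_k^*|\ge\alpha n\ \text{ for all }k,\qquad t^2(p+\log n)\le c_0,\tag{5}$$
where $c_0$ is a small absolute constant. Up to the value of $c_0$, the second condition says that all $T_i$ are positive definite with high probability. Constants $c,C,C_1$ depend at most on $\alpha$.

Both methods are governed by one identity.

**Lemma 1 (Distance decomposition).** Let $\nu,\nu'$ have second-moment matrices $V,V'$. For symmetric $T,T'$, put $S=(TT'+T'T)/2$ and $R=(TT'-T'T)/2$. Then
$$W_2^2(T\nu,T'\nu')=\langle T^2-S,V\rangle+\langle T'^2-S,V'\rangle+h,$$
where
$$h=\min_{x\sim\nu,\ y\sim\nu'}\mathbb E\big[(x-y)^\top S(x-y)-2x^\top R(y-x)\big].\tag{6}$$

*Proof.* Expand $|Tx-T'y|^2$, use $TT'=S+R$ and $x^\top Rx=0$, and minimize over couplings. ∎

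### 2.1 Clustering based on barycenters

Comparing an observation with a candidate center corresponds to $T'=I$, so the commutator $R$ vanishes. This gives a guarantee without any regularity of the templates or uniqueness of barycenters.

**Theorem 2 (Exact recovery by barycenters).** Assume (4), (5) and
$$\Delta^2\ge C_1\mathcal Vt^2\big(\log n+p^2/\sqrt n\big).$$
With probability at least $1-C/n$, every minimizer of (1) yields the true partition.

The logarithmic term is unavoidable, by a standard argument.

**Proposition 3 (Lower bound for all procedures).** Let $K=2$, $n_1=n_2\ge32$ and $t^2(p+\log n)\le1$. There are templates with $\mathcal V=1$ and $\Delta^2=t^2(\log n)/28$ for which every estimator fails, on some balanced partition, with probability at least $1/2$.

### 2.2 Clustering based on pairwise distances

For two observations, $R=t^2(X_iX_j-X_jX_i)/2$. Throughout, write
$$\tau=t^2p,\qquad\Gamma=t^4p^3=\tau^2p.$$
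Typically $\|R\|_{\rm op}\asymp\tau$ and $\|R\|_F^2\asymp\Gamma$. The effect of $R$ is that a pairwise distance compares one template with a *rotated* copy of the other, the rotation being close to $I+R$. The next example exploits this.

**Example 4 (A coarse grid and a fine cloud).** Fix integers $J$ and $m\ge2J$, numbers $\omega_1,\dots,\omega_J\in[1,2]$ with pairwise irrational ratios, and $b\in(0,1)$.

Split $[0,1)$ into $J$ equal blocks, and cut block $j$ further at the multiples of $1/(m\omega_j)$. This gives at most $3m$ half-open intervals, each of length at most $1/m$. Let $q$ send each interval to its midpoint, and extend it by $q(u+1)=q(u)+1$. Set
$$\ell=b\tau,\qquad\delta=\ell/m,\qquad Q(x)=\big(\ell\,q(x_j/\ell)\big)_{j\le p},\qquad N=\lceil(80/\delta)^p\rceil.$$
Let $\gamma$ be the standard Gaussian measure. The *grid* is $\tilde\nu_1=Q\gamma$. The *cloud* $\tilde\nu_2$ is the empirical measure of $N$ independent samples from $\gamma$. The templates $\nu_1,\nu_2$ are obtained by centering and whitening these measures. ∎

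The unequal spacings keep the grid from aligning with a rotated copy of itself. The squared distance between the two copies is therefore about twice the mean squared quantization error. The cloud is also at a substantial distance from its rotated copy. However, the cloud is too fine for $Q$ to distinguish it from $\gamma$, so transporting it to the grid costs only the quantization error. Distances between the clusters are consequently *smaller* on average than distances within them.

**Lemma 5 (Reversal of distances).** There are absolute choices of $J,(\omega_j),m,b$ and $c_1,\tau_0,p_0>0$ with the following property. Let $p\ge p_0$ and $p^{-2}\le\tau\le\tau_0$, and let $O$ be an orthogonal matrix with
$$\|O-I\|_{\rm op}\le18\tau,\qquad\min_j|(O-I)e_j|\ge\tau/3.\tag{7}$$
Put $w_{kl}=W_2^2(\nu_k,O\nu_l)$. With probability at least $0.99$ over the cloud,
$$c_1\Gamma\le\Delta^2\le\Gamma,\qquad w_{12}\le\Gamma,\qquad w_{11}+w_{22}-2w_{12}\ge c_1\Gamma.\tag{8}$$

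## 3 SDP relaxation and its recovery threshold

Let $Z^*$ be the true membership matrix. We first show that the commutator never costs more than order $\Gamma$.

**Theorem 6 (Exact recovery for arbitrary templates).** Assume (4), (5) and
$$\Delta^2\ge C_1\mathcal V\big(t^2\log n+t^2p^2/n+t^4p^3\big).$$
With probability at least $1-C/n$, the unique solution of (3) is $Z^*$. The true partition is then also the unique solution of (2).

Our main theorem shows that this cost is incurred.

**Theorem 7 (Failure at separation $t^4p^3$).** There are absolute constants $c,C>0$ such that the following holds for $p\ge C$ and $p^{-3}\le t^2\le c/p$. There are two isotropic templates with
$$c\,t^4p^3\le\Delta^2\le t^4p^3$$
that have the property below.

Let $n_1=n_2\ge2$ and $\log n\le cp$, and let $\sigma\in\{\pm1\}^n$ be the true labels. With probability at least $1-C/n$, every $Z\in\mathcal C$ for which $\langle A,Z\rangle$ is at most the optimal value of (2) satisfies
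$$\frac{\sigma^\top Z\sigma}{n}\le\varepsilon:=C\left(\sqrt{\frac{\log n}{p}}+\frac1{t^2p^3}+\frac1{nt^2p}\right).\tag{9}$$
On the same event, every solution of (2) misclassifies a fraction at least $(1-\sqrt\varepsilon)/2$ of the data, and $\sigma^\top A\sigma>0$ if $\varepsilon<1$.

For comparison, $\sigma^\top Z^*\sigma/n=1$. The bound (9) applies to the solutions of (2), of (3), and of every relaxation tighter than (3).

To state the resulting thresholds, take $K=2$ and $n_1=n_2$. For a given procedure, let $\bar\Delta^2$ be the infimum of those $s$ for which it recovers every balanced partition with probability greater than $1/2$, for all templates with $\mathcal V\le1$ and $\Delta^2\ge s$.

**Corollary 8 (Thresholds of the two formulations).** Let $p\ge C$, $0<t^2\le c/p$ and $p^2\le n\le e^{cp}$. Then
$$\bar\Delta^2_{\rm distance}\asymp\bar\Delta^2_{\rm SDP}\asymp t^2\log n+t^4p^3.$$
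If also $n\ge p^4$, then $\bar\Delta^2_{\rm barycenter}\asymp t^2\log n$, and no procedure has a threshold of smaller order.

For instance, take $t^2=c/p$ and $n=2p^4$. The templates of Theorem 7 then have $\Delta^2\asymp p$, and the misclassification rate of (2) tends to $1/2$. Barycenters recover every label, and would do so already at $\Delta^2\asymp(\log p)/p$.

**Remark 9 (Scope of the example).** The greedy algorithm of Zhuang et al. (2022) moves each point to the cluster with the smallest average squared distance. If the true partition were a fixed point, then $\sigma_i(A\sigma)_i\le0$ for all $i$. Theorem 7 excludes this when $\varepsilon<1$, so that algorithm leaves the truth even when started there.

Atoms are not essential. The proof uses only isotropy and (8), which holds with room to spare. Each template can therefore be replaced by the law of $\sqrt{1-s^2}\,x+sg$, with $x\sim\nu_k$, independent $g\sim\gamma$, and $s$ small. These laws have smooth positive densities.

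## 4 Discussion

In model (4) with large samples, the irregularity of Wasserstein barycenters does not affect the recovery rate. Replacing barycenters by pairwise distances preserves that rate for $t^2\lesssim p^{-3}\log n$, and loses a factor of order $t^2p^3/\log n$ beyond it.

The results have limits. The hard templates are not Gaussian, so Theorem 7 gives no lower bound for the Gaussian subfamily. It concerns criterion (2) and its relaxations, rather than every possible use of the distance matrix. Its constants are far from practical values. Theorem 2 concerns global minimizers and makes no claim about running time, and we do not claim that its term $p^2/\sqrt n$ is optimal. It would be interesting to know whether $t^4p^3$ remains necessary for log-concave templates.

## Appendix A. Background on transport and concentration

**(F1)** Let $F$ be a function of finitely many $X_i$ that is $L$-Lipschitz in Frobenius norm. Gaussian concentration gives $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/(4L^2)}$. Also, $\mathbb P(\|X_i\|_{\rm op}>2\sqrt p+u)\le2e^{-u^2/4}$. An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$. See Davidson and Szarek (2001). The bound $\mathbb E\lambda_{\max}(X_i)\le2\sqrt p$ follows from the GOE case by Jensen's inequality.

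**(F2)** $W_2^2(\mu,\nu)\le2\int|x|^2\,d|\mu-\nu|$ (Villani, 2003, Proposition 7.10).

**(F3)** Let $q_0,q_1$ be nondecreasing with $q_j(u+1)=q_j(u)+1$, and let $U$ be uniform on $[0,1)$. For the cost $\operatorname{dist}(x-y,\mathbb Z)^2$, the optimal transport cost between the laws of $q_0(U)$ and $q_1(U)$ modulo 1 is
$$\inf_{s\in\mathbb R}\int_0^1(q_0(u+s)-q_1(u))^2\,du$$
(Delon et al., 2010).

**(F4)** A normal variable with standard deviation $s$, reduced modulo 1, has density within $1/s$ of 1. Indeed, this density is a Riemann sum of the normal density, whose total variation is less than $1/s$.

**(F5)** Suppose $\mathbb Exx^\top\preceq I$ and $r^2=\mathbb E|x-y|^2$. Cauchy–Schwarz gives $|\mathbb Ex^\top B(y-x)|\le\|B\|_Fr$ for every matrix $B$. Equivalently, $\|\mathbb Ex(y-x)^\top\|_F\le r$. In particular, $\|V_k-V_l\|_F\le2\Delta_{kl}$ when $\mathcal V\le1$.

## Appendix B. Proofs

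By scaling, we take $\mathcal V=1$. For $i\in G_k^*$, write $f_i=t^2\operatorname{Tr}(X_iV_kX_i)$. The constant $C_1$ in Theorems 2 and 6 is chosen last.

### B.1 Bounds on the noise

**Lemma 10 (Noise bounds).** Under (5), with probability at least $1-C/n$, the following hold for all indices, all $v\in\mathbb R^n$ and all $\mathcal I\subset[n]$:

- (a) $t\|X_i\|_{\rm op}\le1/10$.
- (b) $\|\sum_iv_iX_i\|_F\le C(\sqrt n+p)|v|$.
- (c) $\|\sum_{i\in\mathcal I}X_i\|_F\le C(p\sqrt{|\mathcal I|}+|\mathcal I|\sqrt{\log n})$.
- (d) $\|\sum_{i\in G_k^*}X_i\|_F\le C\sqrt n\,(p+\sqrt{\log n})$.
- (e) $|\langle X_i,V_k-V_l\rangle|\le C\sqrt{\log n}\,\Delta_{kl}$.
- (f) $t^4\|X_iX_j-X_jX_i\|_F^2\le C(\Gamma+t^2\log n)$.
- (g) $\big|n_l^{-1}\sum_{j\in G_l^*}\operatorname{Tr}(X_i(V_k+V_l)X_j)\big|\le C(\log n+p^2/n)$.

*Proof.* Parts (a) and (b) follow from (F1). A sum of $s$ of the matrices has the law of $\sqrt sX_1$, and $\mathbb E\|X_1\|_F\le p$. Concentration gives (d), and a union bound over the at most $n^s$ sets of size $s$ gives (c). Part (e) follows from (F5) and the Gaussian tail bound.

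For (f), condition on $X_i$ and let $j\neq i$. The function $\|X_iX_j\|_F$ is $\|X_i\|_{\rm op}$-Lipschitz in $X_j$ and has second moment $p\|X_i\|_F^2$. With the required probability, it follows that for all $i\ne j$,
$$\|X_iX_j\|_F^2\le Cp(p^2+\log n)+C(p+\log n)\log n.$$
Multiply by $t^4$ and use (5).

In (g), the term $j=i$, if present, contributes at most $2\|X_i\|_F^2/n_l$. Given $X_i$, the rest is centered normal with variance at most $8\|X_i\|_F^2/n_l$. Now use $\|X_i\|_F^2\le C(p^2+\log n)$ and the arithmetic–geometric mean inequality. ∎

### B.2 Proof of Theorem 2

Work on the event of Lemma 10. Let $\beta$ have second-moment matrix $V_\beta$. For $i\in G_k^*$, Lemma 1 with $T'=I$ gives
$$W_2^2(\mu_i,\beta)=f_i-t\langle X_i,V_\beta-V_k\rangle+h,\qquad 0.9\,W_2^2(\nu_k,\beta)\le h\le1.1\,W_2^2(\nu_k,\beta).\tag{10}$$
In particular, $W_2^2(\mu_i,\nu_k)=f_i$.

For an optimal coupling $(x,y)$ of $(\nu_k,\beta)$, put $H_k(\beta)=\mathbb E[x(y-x)^\top+(y-x)x^\top]$. By (F5), $\|H_k(\beta)\|_F\le2W_2(\nu_k,\beta)$. The matrix $V_\beta-V_k-H_k(\beta)$ is positive semidefinite with trace $W_2^2(\nu_k,\beta)$. Hence, for every $i\in[n]$,
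$$t\,|\langle X_i,V_\beta-V_k-H_k(\beta)\rangle|\le0.1\,W_2^2(\nu_k,\beta).\tag{11}$$
For $i\in G_k^*$ we obtain
$$W_2^2(\mu_i,\beta)-f_i\ge0.8\,W_2^2(\nu_k,\beta)-t\langle X_i,H_k(\beta)\rangle.\tag{12}$$

Let $(\beta_l)$ minimize (1). Its cost is at most $\sum_if_i$. Let $\mathcal I_{kl}$ be the set of members of $G_k^*$ assigned to $\beta_l$.

*Step 1 (**Locate the centers**).* Put $d_{kl}=W_2(\nu_k,\beta_l)$. Summing (12) and using (b) gives
$$0.8\sum_{k,l}|\mathcal I_{kl}|d_{kl}^2\le Ct(\sqrt n+p)\sum_{k,l}\sqrt{|\mathcal I_{kl}|}\,d_{kl}.$$
Since $K\le1/\alpha$, Cauchy–Schwarz yields $\sum|\mathcal I_{kl}|d_{kl}^2\le Ct^2(n+p^2)$.

Each $k$ has an $l$ with $|\mathcal I_{kl}|\ge\alpha^2n$. For this $l$ we have $d_{kl}^2\le Ct^2(1+p^2/n)\le\Delta^2/100$, so distinct $k$ give distinct $l$. After relabeling,
$$d:=\max_kd_{kk}\le\Delta/10.$$

*Step 2 (**Bound the gain from wrong assignments**).* Let $s=\sum_{k\ne l}|\mathcal I_{kl}|$. For $i\in\mathcal I_{kl}$, set $u_i=W_2^2(\mu_i,\beta_l)-W_2^2(\mu_i,\beta_k)\le0$. When $k\ne l$, (10), (11) and (e) give
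$$\begin{aligned}u_i&\ge0.9^3\Delta_{kl}^2-1.3d^2-t\langle X_i,V_l-V_k\rangle-t\langle X_i,H_l(\beta_l)-H_k(\beta_k)\rangle\\&\ge\Delta^2/2-t\langle X_i,H_l(\beta_l)-H_k(\beta_k)\rangle.\end{aligned}$$
Sum over each $\mathcal I_{kl}$ and apply (c). Since $Ctd\sqrt{\log n}\le\Delta^2/4$,
$$0\ge\sum_iu_i\ge s\Delta^2/4-Ctdp\sqrt s\ge-C^2t^2p^2d^2/\Delta^2.\tag{13}$$

*Step 3 (**Improve the center error**).* Write the optimal cost as the cost of the true assignment plus $\sum_iu_i$. By (12), (d) and (13),
$$0\ge0.8\,\alpha nd^2-Ct\sqrt n\,(p+\sqrt{\log n})\,d-Ct^2p^2d^2/\Delta^2.$$
The last term has size at most $0.4\,\alpha nd^2$. Therefore $d\le Ct(p+\sqrt{\log n})/\sqrt n$. If $s\ge1$, then (13) forces
$$\Delta^2\le Ctdp\le Ct^2\big(p^2/\sqrt n+\log n\big),$$
which is false for large $C_1$. Hence $s=0$. ∎

### B.3 Proof of Proposition 3

Take point masses at $e_1$ and $\rho e_1$, where $\rho=1-\Delta\ge1/2$. Each observation is a point mass whose location has law $N(e_1,t^2I)$ or $N(\rho e_1,\rho^2t^2I)$. The two Kullback–Leibler divergences between these laws sum to
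$$\frac p2(\rho-\rho^{-1})^2+\frac{\Delta^2}{2t^2}(1+\rho^{-2})\le\frac{7\Delta^2}{t^2}=\frac{\log n}4.$$
Fix a balanced partition and exchange one fixed member of its first group with any member of its second. This gives $n/2$ distinct partitions, each at divergence at most $(\log n)/4$ from the original. By Fano's inequality, the average error probability is at least
$$1-\frac{(\log n)/4+\log2}{\log(n/2)}\ge\frac12.\qquad∎$$

### B.4 Proof of Lemma 5

Define the 1-periodic function $\xi(u)=m(q(u)-u)$, and let $a=\int_0^1\xi^2$. Then $\int_0^1\xi=0$ and $|\xi|\le1/2$. An interval of length $w$ contributes $m^2w^3/12$ to $a$, so $1/108\le a\le1/12$. Fix $\eta=10^{-7}$.

**Lemma 11 (Dual potentials for shifted grids).** One can choose $J,(\omega_j),m$, and bounded Borel functions $\varphi,\psi$ on $\mathbb R^2$, such that
$$\varphi(u,\theta)+\psi(v,\theta)\le m^2(q(u)-q(v)-\theta)^2\quad\text{for all }u,v,\theta,\qquad\int_{[0,1]^2}(\varphi+\psi)\ge2a-\eta.$$
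Both functions are 1-periodic in each variable and uniformly Lipschitz in the second.

#### B.4.1 Proof of the main estimate

Let $L$ bound the absolute values and Lipschitz constants of $\varphi,\psi$. We choose $b$ with $12Lb\le\eta$, then $\tau_0$ small, and finally $p_0$ large. Below, "with high probability" means with probability tending to 1 as $p\to\infty$, uniformly in $\tau$ and $O$.

Put $D=O-I$. Note that $|Q(x)-x|\le\delta\sqrt p/2$ and $b/(mp^2)\le\delta\le\tau$.

*Step 1 (**Grid against rotated grid**).* We show that
$$W_2^2(\tilde\nu_1,O\tilde\nu_1)\ge(2a-4\eta)\delta^2p.\tag{14}$$
By gluing, an optimal coupling can be written as $(Q(g),OQ(g'))$, where $g$ and $g'$ each have law $\gamma$. Both measures are within $\delta\sqrt p/2$ of $\gamma$, so their distance is at most $\delta\sqrt p$. Hence
$$\|g-g'\|_{L^2}\le\|g-Og'\|_{L^2}+\|Dg'\|_{L^2}\le(2\delta+18\tau)\sqrt p\le20\tau\sqrt p.$$
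Let $Y=Q(g)-Q(g')-Dg'$. It differs from $Q(g)-OQ(g')$ by $D(Q(g')-g')$, which has norm at most $9\tau\delta\sqrt p$. Lemma 11 gives, for each coordinate $j$,
$$\frac{Y_j^2}{\delta^2}\ge\varphi\Big(\frac{g_j}\ell,\frac{(Dg)_j}\ell\Big)+\psi\Big(\frac{g'_j}\ell,\frac{(Dg')_j}\ell\Big)-\frac L\ell\,|(D(g-g'))_j|.$$
The expectations of the first two terms do not depend on the coupling.

By (7), $O_{jj}\ge0$ and $2(1-O_{jj})=|De_j|^2\ge\tau^2/9$. Given $g_j$, the variable $(Dg)_j$ is therefore normal with variance $1-O_{jj}^2\ge\tau^2/18$. Apply (F4) to this conditional law and then to $g_j/\ell$. Each of the first two expectations is within $6Lb$ of the corresponding integral over $[0,1]^2$.

The last term, averaged over $j$, has expectation at most $(L/\ell)\cdot18\tau\cdot20\tau$. Thus
$$\frac{\mathbb E|Y|^2}{\delta^2p}\ge2a-\eta-12Lb-\frac{360L\tau}b\ge2a-3\eta.$$
For small $\tau_0$ we have $(\sqrt{2a-3\eta}-9\tau)^2\ge2a-4\eta$, which proves (14).

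*Step 2 (**Grid against cloud**).* We show that, with high probability,
$$W_2^2(\tilde\nu_1,U\tilde\nu_2)\le(a+\eta)\delta^2p\qquad\text{for }U\in\{I,O\}.\tag{15}$$
By rotation invariance it suffices to treat $U=I$. Let $y_1,\dots,y_N$ be the points of the cloud. Then
$$W_2(\tilde\nu_1,\tilde\nu_2)\le W_2(Q\gamma,Q\tilde\nu_2)+\Big(\frac1N\sum_r|Q(y_r)-y_r|^2\Big)^{1/2}.$$
The summands are independent and bounded by $\delta^2p$. By (F4), their mean is at most $(1+\ell)a\delta^2p$. Their average is therefore at most $(a+\eta/2)\delta^2p$ with high probability.

For the first term, recall that a ball of radius $r\sqrt p$ has volume at most $(r\sqrt{2\pi e})^p$. The cubes of the lattice $\ell\mathbb Z^p$ that meet $B(0,2\sqrt p)$ lie in $B(0,3\sqrt p)$, so there are at most $(13/\ell)^p$ of them. Together they contain at most $(39/\delta)^p$ cells of $Q$. Summing over these cells $\mathcal K$,
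$$\mathbb E\sum_{\mathcal K}|\tilde\nu_2(\mathcal K)-\gamma(\mathcal K)|\le\sum_{\mathcal K}\sqrt{\gamma(\mathcal K)/N}\le\sqrt{(39/\delta)^p/N}\le2^{-p/2}.$$
By (F2),
$$\mathbb EW_2^2(Q\gamma,Q\tilde\nu_2)\le18p\,2^{-p/2}+4\,\mathbb E\big[|Q(g)|^2\mathbf 1_{|g|>2\sqrt p}\big]\le Cpe^{-cp}=o(\delta^2p).$$
Markov's inequality now gives (15).

*Step 3 (**Cloud against rotated cloud**).* Call $r$ *bad* if $Oy_r$ is within $\delta\sqrt p/300$ of a point of the cloud. The density of $\gamma$ is at most $(2\pi)^{-p/2}$. Hence the points other than $y_r$ make $r$ bad with probability at most
$$(N-1)(\sqrt e\,\delta/300)^p\le2^{-p}.$$
For $y_r$ itself, $|Dy_r|^2$ has mean $\|D\|_F^2\ge\tau^2p/9$ and variance at most $2(18\tau)^2\|D\|_F^2$. By Chebyshev's inequality, it is below $\tau^2p/18$ with probability at most $C/p$.

So at most half of the indices are bad, with high probability. In that case
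$$W_2^2(\tilde\nu_2,O\tilde\nu_2)\ge\delta^2p/180000.\tag{16}$$

*Step 4 (**Whiten and combine**).* Centering and whitening a measure with mean $\bar x$ and covariance $\Sigma\succ0$ moves it by at most $|\bar x|+\|\Sigma-I\|_F$ in $W_2$. For the cloud this is $O_P(p/\sqrt N)$.

The grid has independent coordinates $g_j+\delta\xi(g_j/\ell)$. Since $\xi$ has a primitive bounded by 1, integration by parts shows that $\mathbb E\xi(g_j/\ell)$ and $\mathbb Eg_j\xi(g_j/\ell)$ are $O(\ell)$. The grid therefore moves by $O(\delta\ell\sqrt p)$.

With high probability, then, each measure moves by at most $\eta\delta\sqrt p$. This changes each of the bounds (14)–(16) by at most $5\eta\delta^2p$. In units of $\delta^2p$,
$$w_{11}\ge2a-9\eta,\qquad\max(w_{12},\Delta^2)\le a+6\eta,\qquad w_{22}\ge1/180000-5\eta.$$
It follows that $w_{11}+w_{22}-2w_{12}\ge(1/180000-26\eta)\delta^2p\ge2\eta\delta^2p$. The triangle inequality gives $\Delta\ge\sqrt{w_{11}}-\sqrt{w_{12}}\ge\delta\sqrt p/30$. Since $\delta^2p=(b/m)^2\Gamma$, (8) holds with $c_1=\eta b^2/m^2$. ∎

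#### B.4.2 Proof of Lemma 11

Let $\lambda$ be the law of $q(U)$ modulo 1. Let $\Phi(\theta)$ be $m^2$ times the optimal cost on the circle between $\lambda$ and its translate by $\theta$. By (F3),
$$\Phi(\theta)=\inf_s\{m^2(s-\theta)^2+2a-2\rho(s)\},\qquad\rho(s)=\int_0^1\xi(u)\xi(u+s)\,du\le a.$$

Fix $J\ge4/\eta$ and the $\omega_j$, and let $m\to\infty$. We claim that $\rho(s)\to0$ uniformly over $\operatorname{dist}(s,\mathbb Z)\ge1/J$.

Put $\chi(u)=\frac12-(u-\lfloor u\rfloor)$. On block $j$ we have $\xi(u)=\omega_j^{-1}\chi(m\omega_ju)$, except on the first and last intervals. These exceptional intervals have total length at most $2J/m$. For the stated $s$, the points $u$ and $u+s$ lie in different blocks modulo 1. Up to $O(J/m)$, therefore, $\rho(s)$ is a sum of at most $2J$ terms of the form
$$\frac1{\omega_j\omega_{j'}}\int_{\mathcal I}\chi(m\omega_ju)\,\chi(m\omega_{j'}u+v)\,du,$$
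where $j\ne j'$, $v\in\mathbb R$ and $\mathcal I\subset[0,1]$ is an interval. Approximate $\chi$ in $L^2[0,1]$ by a trigonometric polynomial with no constant term. Since $\omega_j/\omega_{j'}$ is irrational, every product of two of its modes has integral $O(1/m)$, uniformly in $\mathcal I$ and $v$. This proves the claim.

Now let $\operatorname{dist}(\theta,\mathbb Z)\ge2/J$. Every $s$ satisfies either $\operatorname{dist}(s,\mathbb Z)\ge1/J$ or $m^2(s-\theta)^2\ge m^2/J^2$. Hence $\Phi(\theta)\ge2a-o(1)$, uniformly in such $\theta$. We can therefore fix $m$ so that
$$\int_0^1\Phi\ge(1-4/J)(2a-o(1))\ge2a-\eta/2.$$

For an integer $M$, let $\theta_r=r/M$. Linear programming duality gives functions $\varphi_r,\psi_r$ on the finite support of $\lambda$ with
$$\varphi_r(x)+\psi_r(y)\le m^2\operatorname{dist}(x-y-\theta_r,\mathbb Z)^2,\qquad\int(\varphi_r+\psi_r)\,d\lambda=\Phi(\theta_r).$$
Let $(\pi_r)$ be the piecewise linear partition of unity on the circle with nodes $\theta_r$. Set
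$$\varphi(u,\theta)=\sum_r\pi_r(\theta)\varphi_r(q(u))-\frac{m^2}M,\qquad\psi(v,\theta)=\sum_r\pi_r(\theta)\psi_r(q(v)).$$
The pointwise inequality holds because $\operatorname{dist}(\cdot,\mathbb Z)^2$ is 1-Lipschitz. The integral equals $M^{-1}\sum_r\Phi(\theta_r)-m^2/M$. Since $\Phi$ is continuous, this is at least $2a-\eta$ for large $M$. ∎

### B.5 Proof of Theorem 6

Work on the event of Lemma 10. Let $\kappa=\max_{i,j}t^2\|X_iX_j-X_jX_i\|_F/2$. By (f), $\kappa^2\le C(\Gamma+t^2\log n)\le\Delta^2/64$.

*Step 1 (**Decompose the distance matrix**).* For $i\in G_k^*$ and $j\in G_l^*$, Lemma 1 gives
$$A_{ij}=f_i+f_j+t\langle X_i-X_j,V_k-V_l\rangle-t^2\operatorname{Tr}(X_i(V_k+V_l)X_j)+h_{ij}.$$
By (a), $S\succeq I/2$. By (F5), a coupling with $\mathbb E|x-y|^2=r^2$ has value at least $r^2/2-2\kappa r$ in (6). Thus $h_{ij}\ge\Delta_{kl}^2/4$ if $k\ne l$. If $k=l$, then $-2\kappa^2\le h_{ij}\le0$, where the upper bound comes from the coupling $x=y$.

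Write $A_{ij}=f_i+f_j+B_{ij}+M_{ij}$, where
$$M_{ij}=h_{ij}\mathbf 1_{k=l}-t^2\operatorname{Tr}(X_i(V_k+V_l)X_j).$$
Then $B$ vanishes on the diagonal blocks, and $B_{ij}\ge\Delta^2/8$ elsewhere by (e).

The quadratic form of the trace term in $M$ is $-2t^2\sum_k\operatorname{Tr}\big[(\sum_{i\in G_k^*}v_iX_i)V_k(\sum_jv_jX_j)\big]$. Put $m_{il}=n_l^{-1}\sum_{j\in G_l^*}M_{ij}$. Parts (b) and (g) give
$$\frac{\|M\|_{\rm op}}{\alpha n}+6\max_{i,l}|m_{il}|\le C\big(\kappa^2+t^2\log n+t^2p^2/n\big)\le\frac{\Delta^2}{16}.\tag{17}$$

*Step 2 (**Compare with a feasible matrix**).* Let $Z\in\mathcal C$, let $\zeta$ be the sum of its entries outside the diagonal blocks, and put $\Pi=I-Z^*$. The matrix $\Pi Z\Pi$ is positive semidefinite, and
$$\operatorname{Tr}(\Pi Z\Pi)=\sum_k\frac1{n_k}\sum_{i\in G_k^*,\,j\notin G_k^*}Z_{ij}\le\frac\zeta{\alpha n}.$$
Hence $|\langle\Pi M\Pi,Z-Z^*\rangle|\le\|M\|_{\rm op}\,\zeta/(\alpha n)$.

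The $(i,j)$ entry of $M-\Pi M\Pi$ is $m_{il}+m_{jk}-\bar m_{kl}$, where $\bar m_{kl}$ is the block average of $M$. Matrices of the form $(u_i+u_j)$ are orthogonal to $Z-Z^*$. Subtract the one with $u_i=m_{ik}-\bar m_{kk}/2$. The result vanishes on the diagonal blocks and is bounded by $6\max|m_{il}|$ elsewhere. By (17),
$$\langle A,Z-Z^*\rangle\ge\zeta\Delta^2/16.$$
Every minimizer therefore has $\zeta=0$. Then $ZZ^*=Z^*$ and $\Pi Z\Pi=0$, so $Z=Z^*$. ∎

### B.6 Proofs of Theorem 7 and Corollary 8

Let $\Omega=\{X=X^\top:\|X\|_{\rm op}\le3\sqrt p\}$. This set is convex, so the Frobenius projection onto it is 1-Lipschitz. Let $X,X'$ be independent noise matrices, and put $T=I+tX$ and $T'=I+tX'$.

For $X,X'\in\Omega$ and small $\tau$, let $TT'=PO$ be the polar decomposition, with $P\succ0$ and $O$ orthogonal. Writing $\rho=3\sqrt\tau$, we have
$$(1-\rho)^2I\preceq P\preceq(1+\rho)^2I,\qquad\tfrac12I\preceq S\preceq2I,\qquad\|R\|_{\rm op}\le9\tau.\tag{18}$$

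**Lemma 12 (The induced rotation).** For small $\tau$ and large $p$, with probability at least $0.99$, both $X$ and $X'$ lie in $\Omega$ and $O$ satisfies (7).

#### B.6.1 Proof of the main result

*Step 1 (**Fix the templates**).* Take the templates of Example 4. Since they are isotropic, Lemma 1 reads
$$W_2^2(T\nu_k,T'\nu_l)=t^2\|X-X'\|_F^2+h_{kl}(X,X').\tag{19}$$
Completing the square with $TT'=PO$ instead gives
$$W_2^2(T\nu_k,T'\nu_l)=\operatorname{Tr}(T^2+T'^2-2P)+\min_{x\sim\nu_k,\ y\sim\nu_l}\mathbb E(x-Oy)^\top P(x-Oy).$$
The trace does not depend on $k$ or $l$. Whenever (8) and (18) hold and $\tau$ is small enough,
$$h_{11}+h_{22}-2h_{12}\ge(1-\rho)^2(w_{11}+w_{22}-2w_{12})-8\rho\,w_{12}\ge c_1\Gamma/2.\tag{20}$$
By Lemmas 5 and 12 and Fubini's theorem, there is a realization of the cloud for which $c_1\Gamma\le\Delta^2\le\Gamma$ and, with probability at least $0.98$, both $(X,X')\in\Omega^2$ and (20) hold. Fix this realization.

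*Step 2 (**Concentration of the distances**).* On $\Omega^2$ we have $\|R\|_F\le9\sqrt\Gamma$. By (F5) and (18), the value in (6) of a coupling with $\mathbb E|x-y|^2=r^2$ lies in
$$\big[\,r^2/2-18r\sqrt\Gamma,\ \ 2r^2+18r\sqrt\Gamma\,\big].$$
Some coupling has $r\le\sqrt\Gamma$. Hence $|h_{kl}|\le C\Gamma$, and the minimum may be restricted to the fixed family of couplings with $r\le C\sqrt\Gamma$.

On $\Omega^2$, the matrices $S$ and $R$ are Lipschitz functions of $(X,X')$ in Frobenius norm, with constants $Ct$ and $Ct^2\sqrt p$. As a minimum over that family, $h_{kl}$ is Lipschitz with constant
$$C\big(t\Gamma+t^2\sqrt{p\Gamma}\big)=C\Gamma(t+1/p)\le C\Gamma/\sqrt p.$$
Extend $h_{kl}$ from $\Omega^2$ by projecting its arguments onto $\Omega$, and let $\bar h_{kl}$ be the mean of the extension. By symmetry, $\bar h_{12}=\bar h_{21}$.

By (F1), all three extensions are within $C\Gamma/\sqrt p$ of their means with probability at least $0.9$. This event meets the event of Step 1. For large $p$ we conclude that
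$$\Theta:=(\bar h_{11}+\bar h_{22}-2\bar h_{12})/4\ge c_1\Gamma/16.$$

Now draw $X_1,\dots,X_n$. Since $\log n\le cp$, the following hold with probability at least $1-C/n$: all $X_i$ lie in $\Omega$, Lemma 10(b) holds, and
$$|h_{kl}(X_i,X_j)-\bar h_{kl}|\le C\Gamma\sqrt{(\log n)/p}\qquad\text{for all }i\ne j\text{ and all }k,l.$$

*Step 3 (**The objective penalizes the true labels**).* On this event, (19) becomes
$$A_{ij}=u_i+u_j+\Theta\sigma_i\sigma_j+F_{ij},\qquad F_{ij}=-2t^2\langle X_i,X_j\rangle+r_{ij}.$$
Here $u_i=t^2\|X_i\|_F^2+(\bar h_{kk}-\Theta)/2$ for $i\in G_k^*$. The remainders satisfy $|r_{ii}|\le C\Gamma$, and $|r_{ij}|\le C\Gamma\sqrt{(\log n)/p}$ for $i\ne j$.

Every $Z\in\mathcal C$ is positive semidefinite with trace 2, and has nonnegative entries summing to $n$. Using Lemma 10(b) and $\Gamma\le t^2p^2$,
$$|\langle F,Z\rangle|\le Ct^2(n+p^2)+Cn\Gamma\sqrt{(\log n)/p}\le\Theta n\varepsilon/2,\tag{21}$$
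provided the constant in (9) is large enough.

Let $Z_0$ be the membership matrix of the partition into one oppositely labeled pair and the remaining points. Then $Z_0\sigma=0$. Any $Z$ as in the theorem has $\langle A,Z\rangle\le\langle A,Z_0\rangle$, so
$$\Theta\,\sigma^\top Z\sigma\le\langle F,Z_0-Z\rangle\le\Theta n\varepsilon.$$
This is (9).

For a partition $(G_1,G_2)$, put $s_k=\sum_{i\in G_k}\sigma_i$. Its misclassification rate is $\frac12\big(1-(|s_1|+|s_2|)/n\big)$, and $(|s_1|+|s_2|)^2\le n\,\sigma^\top Z\sigma$ by Cauchy–Schwarz. This gives the stated error rate.

Finally, the estimate (21) applies equally to $\sigma\sigma^\top/n$, which is positive semidefinite with trace 1 and has absolute entries summing to $n$. Since $\sigma^\top\mathbf 1=0$, we get $\sigma^\top A\sigma\ge\Theta n^2(1-\varepsilon/2)$. ∎

*Proof of Corollary 8.* The upper bounds are Theorems 2 and 6. Proposition 3 gives $\bar\Delta^2\ge t^2(\log n)/28$ for every procedure.

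Let $C'$ be a large constant. If $t^2p^3\le C'$, that bound is already of order $t^2\log n+t^4p^3$. Otherwise, $n\ge p^2$ and $\log n\le cp$ give $\varepsilon\le C(\sqrt c+2/C')<1$ for small $c$. With probability at least $1-C/n$, Theorem 7 then shows that $Z^*$ solves neither (2) nor (3), at squared separation of order $t^4p^3$. ∎

#### B.6.2 Proof of Lemma 12

By (F1), $X,X'\in\Omega$ with probability at least $1-4e^{-p/4}$. Assume this holds.

Let $Ov=e^{\mathrm i\phi}v$ for a complex unit vector $v$, with $|\phi|\le\pi$. Then
$$e^{\mathrm i\phi}\,v^*Pv=v^*Sv+v^*Rv.$$
By (18), the right side has real part at least $1/2$ and imaginary part at most $9\tau$ in absolute value. Thus $|\phi|\le18\tau$, and $D=O-I$ satisfies $\|D\|_{\rm op}\le18\tau$.

Since $D+D^\top=-D^\top D$,
$$2R=PO-O^\top P=2D+D^\top D+(P-I)D-D^\top(P-I).$$
Hence $\|D-R\|_{\rm op}\le C\tau^{3/2}\le\tau/6$. It remains to show that $|Re_j|\ge\tau/2$ for all $j$, which is the statement $|(XX'-X'X)e_j|\ge p$.

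Wick's formula gives $\mathbb E|XX'e_j|^2=p^2$ and $\mathbb E(X'XX'X)_{jj}=p$. Therefore $\mathbb E|(XX'-X'X)e_j|^2=2p^2-2p$.

Let $F_j$ be this norm evaluated at the projections of $X,X'$ onto $\Omega$. Since $\Omega^c$ has exponentially small probability, $\mathbb EF_j^2=2p^2-O(p)$. The function $F_j$ is $C\sqrt p$-Lipschitz, so $\operatorname{Var}F_j\le Cp$, and $\mathbb EF_j\ge1.4p$ for large $p$. By (F1), $\mathbb P(F_j<p)\le2e^{-cp}$. A union bound over $j$ completes the proof. ∎
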